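# Hardness of Approximation for Min-Sum Clustering, With and Without Separation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of partitioning $n$ points into $k$ clusters so as to minimize the sum of the distances within clusters, where $k$ is part of the input. Unless P = NP, no polynomial time algorithm achieves ratio $1+2/e-\epsilon$ in metric spaces, or ratio $1.12$ for squared Euclidean distance. The previous bounds were $1.415$ and $1.056$. Our bounds hold even if using one cluster fewer multiplies the optimum cost by a small power of $n$. Under a far weaker condition of this kind, $k$-median and Euclidean $k$-means have approximation schemes. For general metric instances, assuming the Exponential Time Hypothesis, we raise the bound to $2-\epsilon$, and to $(2-\epsilon)/\beta$ for algorithms that may use $\beta k$ clusters. A randomized algorithm with $\beta k$ clusters achieves $2/\beta+O(1/\beta^2)$ for large $\beta$.

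## 1 Introduction

**Problem statement and motivation.** An instance of Min-Sum $k$-Clustering consists of a set $V$ of $n$ points, a distance function $\delta$, and an integer $k$. The task is to partition $V$ into at most $k$ clusters, minimizing the sum of $\delta(x,y)$ over the pairs $\{x,y\}$ that share a cluster. We write $c_k^*$ for the optimum cost.

Fernandez de la Vega, Karpinski, Kenyon, and Rabani [12] gave approximation schemes for every fixed $k$, both for metrics and for squared Euclidean distance. Their metric algorithm treats two situations as easy: clusters that are well separated, and clusters of very different sizes. Only the remaining groups of clusters are passed to an algorithm for maximum cut.

This suggests that the bound on $k$ could be dropped when all clusters are well separated. The usual measure is the *separation* $\sigma=c_{k-1}^*/c_k^*$. For center-based objectives the suggestion is correct. Metric $k$-median and Euclidean $k$-means have polynomial time approximation schemes for arbitrary $k$ whenever the analogous ratio exceeds 1 by a constant [1].

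We show that it is wrong for the min-sum objective. Instances with many well-separated clusters of very different sizes yield stronger hardness bounds than were known for unrestricted instances.

**Our results.** Our main result (Theorem 8) is a reduction from the Lagrangian form of median clustering to min-sum clustering. It loses an arbitrarily small amount in the approximation ratio. It maps metrics to metrics and squared Euclidean distances to squared Euclidean distances, and it runs in polynomial time when the input distances have polynomial spread. It gives the first three rows of the following table. A separate reduction gives the last row.

| Distance | Assumption | Previous bound | Our bound |
|---|---|---|---|
| metric | P ≠ NP | $1.415$, by a randomized reduction [7] | $1+2/e-\epsilon\approx1.736$ |
| squared Euclidean | P ≠ NP | $1.056$ [19] | $1.12$ |
| squared Euclidean | P ≠ NP and the Johnson Coverage Hypothesis | $1.327$, under a strengthened hypothesis [19] | $1.65$ |
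| metric | Exponential Time Hypothesis (ETH) | as in the first row | $2-\epsilon$ |

For $p$-th powers of metrics, with $p$ a fixed positive integer, the first bound becomes $1+(3^p-1)/e-\epsilon$. The first three rows hold even for instances with $\sigma\ge n^c$, where the constant $c>0$ depends on the ratio (Theorems 9 and 11).

The last row is tight for metrics with distances 1 and 2. It also extends to algorithms that use $\beta k$ clusters and are compared with $c_k^*$. Under ETH they cannot achieve ratio $(2-\epsilon)/\beta$ (Theorem 16). For large $\beta$, a randomized algorithm achieves $2/\beta+O(1/\beta^2)$ in every metric (Theorem 17).

Finally, we determine how much separation does help. Let the *imbalance* $\Delta$ be the ratio of the largest to the smallest cluster size, minimized over optimum clusterings. For metrics and for squared Euclidean distance, ratio $1+\epsilon$ is achievable in polynomial time once $\sigma$ exceeds a large constant times $\Delta/\epsilon$ (Theorem 19). For every fixed $\zeta>0$, metric instances with $\sigma\ge\Delta^{1-\zeta}$ cannot be approximated within $1.46$ unless P = NP (Theorem 18).

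We do not determine the best ratio for general metrics with exactly $k$ clusters. For that case we prove only lower bounds.

**Related work.** For fixed $k$, Guttmann-Beck and Hassin [17] gave a 2-approximation before the schemes of [12]. Karthik, Lee, Rabani, Schwiegelshohn, and Zhou recently obtained fixed-parameter schemes [19, 20].

For arbitrary $k$, Bartal, Charikar, and Raz [4] gave a polylogarithmic ratio, and a constant ratio with $O(k)$ clusters. Behsaz et al. [5] obtained $O(\log n)$. Banerjee, Ostrovsky, and Rabani [3] obtained a constant ratio while discarding a small fraction of the points.

Guruswami and Indyk [16] proved that the metric problem is APX-hard. The closest work to ours is that of Cohen-Addad, Karthik, and Lee [7] for metrics, and of Karthik et al. [19] for squared Euclidean distance. In their reductions the points are the elements of a set system, and the intended clusters are its sets. Section 6 borrows from [7] the use of a set system of large girth, and combines it with Manurangsi's theorem on dense subgraphs [21].

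Our main reduction is of a different kind, since it builds facilities and opening costs out of points. The passage from facility location to set cover is due to Guha and Khuller [14]. Jain, Mahdian, and Saberi [18] used it to obtain the factor $1+2/e$ for $k$-median, and a recent preprint [22] gives a matching algorithm for that problem.

Separation in the sense above was introduced by Ostrovsky, Rabani, Schulman, and Swamy [23], and the schemes mentioned earlier are due to Awasthi, Blum, and Sheffet [1]. Other notions of stability have been studied for min-sum clustering. Balcan and Liang [2] solve instances that are resilient to perturbations by a factor of about $3\Delta$. Ben-David and Reyzin [6] prove hardness of exact optimization under a pointwise stability condition.

## 2 Preliminaries

We put $\delta(x,Y)=\sum_{y\in Y}\delta(x,y)$, $\delta(X,Y)=\sum_{x\in X}\delta(x,Y)$, and $\mathrm{cost}(C)=\frac12\delta(C,C)$. Distinct points may be at distance zero. When we speak of $\sigma$ or $\Delta$, we assume $k\ge2$ and $c_k^*>0$.

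### 2.1 Properties of the Distance Classes

A *distance class* is either the class of $p$-th powers of metrics, for a fixed positive integer $p$, or the class of squared Euclidean distances between rational points.

**Proposition 1.** A distance class is closed under sums, under multiplication by positive rationals, and under replacing $\delta(x,y)$ by $\delta(f(x),f(y))$ for a map $f$. For every nonnegative rational function $b$, it contains the distance that equals $b(x)+b(y)$ for $x\ne y$.

*Proof:* For sums, use Minkowski's inequality or concatenate coordinates. To multiply a squared Euclidean distance by $u/v$, write $uv$ as a sum of $O(\log(2uv))$ squares and concatenate suitably scaled copies. The other closure properties are immediate. The last distance is the sum, over all $z$, of the two-point distances that put $z$ at distance $b(z)$ from everything else. □

A *site of weight $w$* is a set of $w$ coincident points. The following observation is known (see, for example, [9]).

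**Proposition 2.** Every clustering can be converted in polynomial time into one that splits no site, without increasing its cost or its number of clusters.

*Proof:* Fix all points outside one site. The cost is an affine function of the numbers of points of this site placed in the various clusters. Move them all to a cluster with the least coefficient. Repeat for each site. □

### 2.2 Median Instances and Set Systems

A *median instance* consists of disjoint nonempty sets $F$ and $D$, and a distance $\delta_0$ on $F\cup D$ with $1\le\delta_0(x,y)\le R$ for all $x\ne y$. We put $N=|F|+|D|$. For nonempty $X\subseteq F$, let
$$\mathrm{conn}(X)=\sum_{x\in D}\min_{j\in X}\delta_0(x,j).$$

In our applications $D$ is the ground set of a set system and $F$ is its family of sets. Then $u(X)$ denotes the fraction of $D$ that $X$ leaves uncovered.

We use the theorem of Dinur and Steurer [10], which strengthens that of Feige [11]: for every $\epsilon>0$, it is NP-hard to approximate set cover within $(1-\epsilon)\ln|D|$. The following consequence is the argument of Guha and Khuller [14].

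**Lemma 3.** Fix $0<\eta<1$. Suppose that a polynomial time algorithm, given $h$ and a set system that can be covered by $h$ sets, finds $X$ with $u(X)\le e^{-|X|/h}-\eta$. Then P = NP.

*Proof:* Put $\gamma=|X|/h$ and $\Gamma=\ln(1/\eta)$. As $u(X)\ge0$, we have $\gamma\le\Gamma$. Hence
$$u(X)\le(1-\eta)e^{-\gamma}\le e^{-(1+\eta/\Gamma)\gamma}.$$
Apply the algorithm repeatedly to the uncovered elements. At least one element remains before the last round, so the total number of sets used is at most
$$h\left(\frac{\ln|D|}{1+\eta/\Gamma}+\Gamma\right).$$
Trying every $h$ gives a set cover algorithm with ratio $(1-\Omega(1))\ln|D|$ for large $|D|$. □

## 3 A Reduction from Median Clustering

We first explain the idea. Represent a facility by a heavy site and a client by a light one. A client that joins the cluster of a facility pays, roughly, its distance times the weight of that cluster. This gives connection costs, but every facility is available for free.

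To charge for a facility, we place much heavier clients very close to it. They can stay in its cluster at almost no cost, but then the cluster is too heavy to serve the light clients. To use the facility, one must move the heavy clients to still heavier facilities nearby. We make that task a smaller copy of the original instance.

Thus the opening cost of a facility is the cost of solving the same problem again. An algorithm that solves the problem badly pays inflated opening costs. After enough levels, it can no longer make up for poor connections by opening extra facilities.

We now give the construction. Fix a median instance, integers $T\ge2$, $M\ge2$, $\Lambda\ge1$, and a rational $q\in(0,1]$. For nonempty sets $X_1,\dots,X_T\subseteq F$, define
$$\Phi(X_t,\dots,X_T)=\mathrm{conn}(X_t)+q\,|X_t|\,\Phi(X_{t+1},\dots,X_T),$$
where $\Phi$ of the empty sequence is 0. This is the objective that our instance simulates. Put
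$$S=TN^T,\qquad L=\left\lceil MS^2(R+1)q^{-T}\right\rceil,\qquad w_t=(\Lambda L^3)^{t-1},\qquad m_t=\Lambda L^2w_t,$$
$$a_t=\frac{q^{t-1}}{w_tm_t},\qquad b_t=\frac1{Lm_tw_{t+1}}.$$
Notice that $w_{t+1}=Lm_t$, and that $a_t$ decreases with $t$.

1. The sites of *level* $t$, for $1\le t\le T$, are the words $x=x_1\cdots x_t$ with $x_1,\dots,x_{t-1}\in F$ and $x_t\in F\cup D$. There are at most $S$ sites in all.

2. If $x_t\in F$, then $x$ is an *anchor*. It has weight $m_t$, and we put $b(x)=b_t$. If $x_t\in D$, then $x$ is a *client*. It has weight $w_t$, and we put $b(x)=0$.

3. Pad every word to length $T$ with one fixed letter. The distance between distinct sites is
$$\delta(x,y)=\sum_{i=1}^Ta_i\,\delta_0(x_i,y_i)+b(x)+b(y).$$

4. The number of clusters $k$ is the number of anchors.

The sites of level $t$ that share their first $t-1$ letters form a *group*, and are called *siblings*. For $t\ge2$, the anchor spelled by those letters is the *parent* of the group and of its members.

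By Proposition 1, $\delta$ belongs to every distance class that contains $\delta_0$. For fixed $T$ and $M$, the number of points is polynomial in $N$, $R$, $1/q$, and $\Lambda$.

## 4 Analysis of the Reduction

Let $\pi(x,y)$ be $\delta(x,y)$ times the product of the weights of $x$ and $y$. This is the cost of placing the two sites in one cluster.

**Lemma 4.** Let $x$ and $y$ be distinct sites, where $x$ has level $t$.

1. If both are anchors, then $\pi(x,y)\ge\Lambda L$.
2. If $x$ is a client and $y$ has level greater than $t$, then $\pi(x,y)\ge Lq^T$.
3. If $x$ is a client and $y$ is an anchor that is neither its parent nor its sibling, then $\pi(x,y)\ge Lq^T$.
4. If $x$ is a client and $y$ is its parent or a sibling client, then $\pi(x,y)\le(R+1)/L$.
5. If $x$ is a client and $y$ is a sibling anchor, then $0\le\pi(x,y)-q^{t-1}\delta_0(x_t,y_t)\le1/L$.

*Proof:* Let $t'$ be the level of $y$.

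For the first statement, assume $t\le t'$. If $t=t'$, the words differ in one of their first $t$ letters, so
$$\pi(x,y)\ge m_t^2a_t=q^{t-1}\Lambda L^2\ge\Lambda L.$$
If $t<t'$, then $\pi(x,y)\ge m_tm_{t+1}b_t=\Lambda L$.

For the second statement, $x_t\in D$ and $y_t\in F$, and the weight of $y$ is at least $w_{t+1}=Lm_t$. Hence $\pi(x,y)\ge w_tLm_ta_t=Lq^{t-1}$.

For the third statement, we may now assume $t'\le t$. If $t'\in\{t-1,t\}$, the words differ in one of their first $t-1$ letters, so
$$\pi(x,y)\ge w_tm_{t-1}a_{t-1}=q^{t-2}\Lambda L^3.$$
If $t'\le t-2$, then
$$\pi(x,y)\ge w_tm_{t'}b_{t'}=\frac{w_t}{Lw_{t'+1}}\ge\Lambda L^2.$$

For the fourth statement, if $y$ is the parent, then
$$\pi(x,y)\le w_tm_{t-1}(a_tR+b_{t-1})\le\frac{Rm_{t-1}}{m_t}+\frac1L\le\frac{R+1}L.$$
If $y$ is a sibling client, then $\pi(x,y)\le w_t^2a_tR\le R/L$.

In the last statement, the difference equals $w_tm_tb_t=w_t/(Lw_{t+1})\le1/L$. □

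**Lemma 5.** For all nonempty $X_1,\dots,X_T\subseteq F$, we have $c_k^*\le\Phi(X_1,\dots,X_T)+1/M$. In particular, $c_k^*\le S(R+1)$.

*Proof:* Open one cluster for each anchor. Call a group of level $t$ *selected* if its common prefix lies in $X_1\times\cdots\times X_{t-1}$. The group of level 1 is selected.

In a selected group of level $t$, send each client to the nearest sibling anchor whose last letter is in $X_t$. In every other group, send all clients to the parent.

If an anchor receives sibling clients, then the group below it, if any, is selected. Such an anchor therefore receives no clients from below. Thus each cluster consists of an anchor and of clients from a single group.

There are $\prod_{i<t}|X_i|$ selected groups of level $t$. In each of them, the terms $q^{t-1}\delta_0(x_t,y_t)$ of Lemma 4(5) sum to $q^{t-1}\mathrm{conn}(X_t)$. These terms total $\Phi(X_1,\dots,X_T)$. By Lemma 4(4) and 4(5), the remaining cost is at most $S^2(R+1)/L\le1/M$.

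Taking every $X_t$ to be a singleton gives $c_k^*\le TNR+1\le S(R+1)$. □

**Lemma 6.** Given a $k$-clustering of cost $c\le Mc_k^*$, one can compute in polynomial time nonempty sets $X_1,\dots,X_T\subseteq F$ with $\Phi(X_1,\dots,X_T)\le c$.

*Proof:* By Proposition 2, assume that no site is split. By Lemma 5, $c<Lq^T$. So no cluster contains a pair of the first three kinds in Lemma 4. As there are $k$ anchors, every cluster contains exactly one. Every client is with its parent or with a sibling anchor.

Call a group *active* if all its clients are with sibling anchors. The group of level 1 is active, since it has no parent. The *charge* of a group is the total cost of the pairs consisting of a client and a sibling anchor in the same cluster, counted in that group and in all groups below it.

We show by downward induction on $t$ that an active group of level $t$ yields sets $X_t,\dots,X_T$ such that its charge is at least $q^{t-1}\Phi(X_t,\dots,X_T)$.

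Let $X_t$ be the set of last letters of the anchors that receive the clients of the group. These clients contribute at least $q^{t-1}\mathrm{conn}(X_t)$. This settles the case $t=T$.

If $t<T$, Lemma 4(2) shows that these anchors receive no clients from below. Hence the $|X_t|$ groups directly below them are active. Apply the induction hypothesis to one with the least charge. Together, these groups contribute at least $|X_t|\,q^t\,\Phi(X_{t+1},\dots,X_T)$, which completes the induction. The case $t=1$ is the lemma. □

**Lemma 7.** The instance satisfies $\sigma\ge\Lambda$, $\Delta\le2(\Lambda L^3)^{T-1}$, and $n\le(\Lambda L^3)^T$.

*Proof:* Lemma 6 gives $c_k^*>0$. A $(k-1)$-clustering that splits no site places two anchors together. Hence $c_{k-1}^*\ge\Lambda L\ge\Lambda c_k^*$.

Take an optimum $k$-clustering that splits no site. By the proof of Lemma 6, each cluster has one anchor and clients from a single group. Its size is therefore between $m_1$ and $m_T+Nw_T\le2m_T$. Finally, $n\le Sm_T\le Lm_T$. □

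We can now state the reduction. An $\alpha$-approximation for median clustering would find at most $h$ facilities with connection cost at most $\alpha B$. The theorem provides the Lagrangian relaxation of this guarantee, for any constant multiplier $\mu$.

**Theorem 8.** Let $1\le\alpha'<\alpha$ and $\mu>0$ be rational constants. There is $c>0$ with the following property. Suppose that, in some distance class, min-sum clustering has a polynomial time $\alpha'$-approximation on instances with $\sigma\ge n^c$. Then there is an algorithm, with running time polynomial in the input length and $R$, for the following task. Given a median instance in that class and numbers $h,B$ such that some $X^*$ has $|X^*|\le h$ and $\mathrm{conn}(X^*)\le B$, find a nonempty $X\subseteq F$ with
$$\frac{\mathrm{conn}(X)}B+\mu\frac{|X|}h<\alpha+\mu.\tag{1}$$

*Proof:* We may assume $h\le|F|$ and $B\le R|D|$, because decreasing $h$ or $B$ strengthens (1). Also $B\ge1$.

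Put $v=\alpha+\mu$. Choose a rational $\eta\in(0,1)$, and then an integer $T\ge2$, such that
$$\alpha'(1+2\eta)<\alpha(1-\eta),\qquad(1-\eta/v)^T\le\eta.$$

Add $\eta B/|D|$ to the distance between every two distinct points of the median instance. This preserves the class, at most doubles $R$, and replaces $\mathrm{conn}(X)$ by $\mathrm{conn}(X)+\eta B$. Apply the construction to the modified instance, with
$$q=\frac\mu{vh},\qquad M=\lceil\max\{\alpha',1/\eta\}\rceil,\qquad\Lambda=L^3.$$
By Lemma 7, $\sigma\ge n^{1/(2T)}$, so we take $c=1/(2T)$.

Since $q|X^*|\le\mu/v$, Lemma 5 with every $X_t=X^*$ gives
$$c_k^*\le\frac{(1+\eta)B}{1-\mu/v}+\eta\le(1+2\eta)\frac{Bv}\alpha.$$
Run the assumed algorithm and apply Lemma 6. We obtain sets with
$$\Phi(X_1,\dots,X_T)\le\alpha'c_k^*<(1-\eta)Bv.\tag{2}$$

We claim that one of these sets satisfies (1). Suppose not. Writing $\gamma=|X_t|/h$, the modified connection cost of $X_t$ is at least $B\max\{v-\mu\gamma,\eta\}$.

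Assume that $\Phi(X_{t+1},\dots,X_T)\ge\ell B$ for some $0\le\ell\le v$. Average the two lower bounds on the connection cost with weights $\ell/v$ and $1-\ell/v$. This gives
$$\frac{\Phi(X_t,\dots,X_T)}B\ge\frac\ell v(v-\mu\gamma)+\Big(1-\frac\ell v\Big)\eta+\frac{\mu\gamma}v\,\ell=\ell+\eta\Big(1-\frac\ell v\Big).$$
So each level multiplies the gap $v-\ell$ by $1-\eta/v$. Starting from $\ell=0$, we get
$$\Phi(X_1,\dots,X_T)\ge Bv\left(1-(1-\eta/v)^T\right)\ge(1-\eta)Bv.$$
This contradicts (2). □

**Theorem 9.** For every positive integer $p$ and every $\epsilon>0$ there is $c>0$ such that the following holds unless P = NP. No polynomial time algorithm approximates Min-Sum $k$-Clustering for $p$-th powers of metrics within $1+(3^p-1)/e-\epsilon$, even on instances with $\sigma\ge n^c$. For metrics the bound is $1+2/e-\epsilon$.

*Proof:* Take a set system that can be covered by $h$ sets. Put an element and a set at distance 1 if the set contains the element, and at distance 3 otherwise. Put any two elements, and any two sets, at distance 2. This is a metric. Let $\delta_0$ be its $p$-th power, and put $\rho=3^p$ and $B=|D|$. Then
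$$\mathrm{conn}(X)=B\,\big(1+(\rho-1)u(X)\big).$$

Choose rationals $s\in(0,1/e)$ and $\eta\in(0,s)$ such that $\alpha=1+(\rho-1)(s-\eta)$ exceeds the ratio in the statement. Put $\mu=(\rho-1)s$. If the algorithm exists, Theorem 8 finds $X$ such that, with $\gamma=|X|/h$,
$$u(X)<s(2-\gamma)-\eta.$$
The tangent to $e^{-\gamma}$ of slope $-s$ gives $e^{-\gamma}\ge s(1+\ln(1/s)-\gamma)\ge s(2-\gamma)$. Thus $u(X)<e^{-\gamma}-\eta$, and Lemma 3 applies. □

## 5 Squared Euclidean Distance

Here we need set systems that embed well in Euclidean space. We use a theorem and a hypothesis of Cohen-Addad, Karthik, and Lee [8], in the form stated in [19]. Our embeddings follow those used for $k$-means in [8].

**Theorem 10 ([8]).** For every $\epsilon>0$, given a simple 3-uniform hypergraph on $2h$ vertices, it is NP-hard to distinguish between the following cases. In the first, some $h$ vertices meet every edge. In the second, every set of at most $h$ vertices meets at most a $7/8+\epsilon$ fraction of the edges.

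The *Johnson Coverage Hypothesis* states that for every $\epsilon>0$ there is an integer $z$ for which the following problem is NP-hard. Given $h$ and a family of $z$-element sets, distinguish between two cases. In the first, there are $h$ sets of size $z-1$ such that every member of the family contains one of them. In the second, any $h$ sets of size $z-1$ cover in this sense at most a $1-1/e+\epsilon$ fraction of the family.

**Theorem 11.** There is $c>0$ such that the following holds unless P = NP. No polynomial time algorithm approximates Min-Sum $k$-Clustering for squared Euclidean distance within $1.12$, even on instances with $\sigma\ge n^c$. Under the Johnson Coverage Hypothesis, the same holds with $1.65$ in place of $1.12$.

*Proof:* Both parts have the same structure. We embed a set system so that an element is at distance $d_0$ from each set that covers it, and at distance at least $\rho d_0$ from the other sets. We then show that in a negative instance every $X$ satisfies
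$$u(X)\ge s(\gamma_0-\gamma)-8\epsilon,\qquad\text{where }\gamma=|X|/h,\tag{3}$$
for suitable constants $s$ and $\gamma_0$. Inequality (3) is trivial for $\gamma\ge\gamma_0$.

Put $B=d_0|D|$ and $\mu=(\rho-1)s$. Then (3) implies
$$\frac{\mathrm{conn}(X)}B+\mu\gamma\ge1+\mu\gamma_0-8\epsilon\rho.$$
So if $\alpha<1+\mu(\gamma_0-1)$ and $\epsilon$ is small, no $X$ satisfies (1) in a negative instance. In a positive instance, Theorem 8 finds such an $X$, given any algorithm with ratio below $\alpha$. Hence every ratio below $1+\mu(\gamma_0-1)$ is hard.

*Hypergraphs.* Let $e_j$ denote the unit vectors. Map vertex $j$ to $7e_j$, and edge $\{i,j,l\}$ to $4(e_i+e_j+e_l)$. Then $d_0=41$ and $\rho=97/41$.

Suppose that $\gamma\le1$. Complete $X$ to $h$ vertices at random. An uncovered edge stays uncovered with probability at most $(2-\gamma)^{-3}$. Hence
$$u(X)\ge(1/8-\epsilon)(2-\gamma)^3.$$
Suppose that $\gamma\ge1$. A random $h$-element subset of $X$ meets each covered edge with probability at least $1/\gamma$. Hence
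$$u(X)\ge1-(7/8+\epsilon)\gamma.$$

Take $\gamma_0=8/7$ and $s=243/392$. The line $s(\gamma_0-\gamma)$ is tangent to $(2-\gamma)^3/8$ at $\gamma=5/7$, and $s<7/8$. This proves (3). The resulting bound is
$$1+\frac{56}{41}\cdot\frac{243}{392}\cdot\frac17>1.12.$$

*Johnson coverage.* Let $F$ consist of all sets of size $z-1$, and map every set to its indicator vector. Then $d_0=1$ and $\rho=3$. We may assume that there is a fractional cover of total weight $h$, as otherwise linear programming recognizes the instance as negative.

Suppose that $\gamma\le1$. Add to $X$ another $h-|X|$ sets, drawn independently from the fractional cover. An element stays uncovered with probability at most $e^{\gamma-1}$. Hence $u(X)\ge e^{-\gamma}-e\epsilon$. For $\gamma\ge1$, a random subset gives $u(X)\ge1-(1-1/e+\epsilon)\gamma$, as above.

Take $\gamma_0=e/(e-1)$ and $s=0.5587<e^{1-\gamma_0}$. The line $e^{1-\gamma_0}(\gamma_0-\gamma)$ is tangent to $e^{-\gamma}$, and $s<1-1/e$. This proves (3). The resulting bound is $1+2s/(e-1)>1.65$. □

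## 6 The Factor Two and Extra Clusters

In this section $\delta$ is a metric, and we make no assumption of separation. The *density* of a set of vertices in a graph is the fraction of its pairs that are edges. We use the following consequence of the main result of [21].

**Theorem 12 (Manurangsi [21]).** Assume ETH, and fix $\nu>0$. No polynomial time algorithm, given a graph $G$ and an integer $K$, distinguishes between the case that $G$ has a clique of size $K$ and the case that every set of $K$ vertices has density at most $\nu$.

We must turn one hidden clique into a partition of almost all the points into cliques. We do this by overlaying many copies of $G$, so that each point lies in a constant number of copies of the clique on average.

Fix a small $\epsilon>0$, and put $\nu=\epsilon^{11}/8$. We may assume $K\ge8/\epsilon^6$, as smaller $K$ can be handled by exhaustive search. After adding isolated vertices, the vertex set of $G$ is $\mathbb Z_P$ for a prime $P$. Put
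$$I=\left\lceil\frac P{\epsilon^3K}\right\rceil,\qquad d=\frac{IK}P.$$
Then $I\le P$ and $\epsilon^{-3}\le d\le2\epsilon^{-3}$.

Choose positive integers $g_{a,i}$, for $a\in\mathbb Z_P$ and $1\le i\le I$, such that no nontrivial integer combination of them vanishes if the absolute values of its coefficients sum to at most 8. A greedy choice works, because each new number must avoid at most $8(2PI+1)^7$ values. Let $W=1+8\max g_{a,i}$. The same combinations are then nonzero modulo $W$.

1. The points are the triples $(a,b,y)\in\mathbb Z_P\times\mathbb Z_P\times\mathbb Z_W$.

2. For each $1\le i\le I$, $b\in\mathbb Z_P$, and $y\in\mathbb Z_W$, there is a *block* $\{(a,b,y+g_{a,i}):a\in\mathbb Z_P\}$. Within this block, the point with first coordinate $a$ has the *label* $a+ib$, which is a vertex of $G$.

3. Two distinct points are at distance 1 if they have adjacent labels in a common block. Otherwise they are at distance 2.

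4. The number of clusters $k$ is the number of blocks.

Every block is labelled bijectively by the vertices of $G$. We put $s=n/k=K/d$. The next lemma is the standard argument for cyclic lifts (see [13]).

**Lemma 13.** The incidence graph of points and blocks has no cycle of length at most 8.

*Proof:* Map each point to its coordinate $a$ and each block to its index $i$. This is a covering map onto the complete bipartite graph $K_{P,I}$. A short cycle projects to a closed walk that never reverses a step, and whose signed sum of the numbers $g_{a,i}$ is zero modulo $W$.

The walk therefore traverses each edge equally often in both directions, so it uses at most four edges. As it never reverses, these edges form a 4-cycle, and the walk goes around that cycle in one direction only. This is a contradiction. □

**Lemma 14.** If $G$ has a clique $Q$ of size $K$, then $c_k^*\le(\frac12+O(\epsilon))ks^2$.

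*Proof:* The labels of a uniformly random point in its $I$ blocks are uniform and pairwise independent. So the number of its labels that lie in $Q$ has mean $d$ and variance at most $d$. Call a point *good* if this number is at least $(1-\epsilon)d$. By Chebyshev's inequality, at most $\epsilon n$ points are not good.

Use one cluster per block. Each good point independently picks a random block in which its label is in $Q$. Each other point picks a uniformly random cluster.

Good points in the same cluster are at distance 1. Their expected cost is at most
$$k\cdot\frac{K^2}{2(1-\epsilon)^2d^2}=\frac{ks^2}{2(1-\epsilon)^2}.$$
The other pairs have expected cost at most $2\epsilon n^2/k=2\epsilon ks^2$. □

**Lemma 15.** If every $K$ vertices of $G$ have density at most $\nu$, then every set $C$ of $c\ge\epsilon s$ points has $\mathrm{cost}(C)\ge(1-2\epsilon)c^2$.

*Proof:* A *piece* is an intersection of $C$ with a block that has at least two points. By Lemma 13, a pair of points lies in at most one piece. Call a piece *small* if it has at most $\epsilon c$ points, and *large* otherwise.

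A large piece has more than $\epsilon^2K/d$ points. If it has at least $K$ points, its labels have density at most $\nu$, by averaging. Otherwise, extending its labels to $K$ vertices shows that their density is at most $2\nu d^2/\epsilon^4\le\epsilon$. So the large pieces contain at most $\epsilon c^2/2$ pairs at distance 1.

Let $r_x$ be the number of other points that share a small piece with $x$. At least $r_x(r_x-\epsilon c)$ ordered pairs $(y,z)$ of these points lie in different pieces through $x$. Each such pair is joined by a path of length four through $x$ in the incidence graph. By Lemma 13, the pair determines $x$. Hence
$$\sum_{x\in C}r_x(r_x-\epsilon c)\le c^2.$$
By convexity, the average of $r_x$ is at most $\epsilon c+\sqrt c$.

In total, at most $\epsilon c^2+c^{3/2}/2$ pairs of $C$ are at distance 1. Therefore
$$\mathrm{cost}(C)\ge c^2-c-\epsilon c^2-c^{3/2}/2.$$
The lemma follows, since $c\ge\epsilon K/d\ge4/\epsilon^2$. □

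**Theorem 16.** Assume ETH, and fix $\beta\ge1$ and $\epsilon'>0$. No polynomial time algorithm finds, for every metric instance, a partition into at most $\beta k$ clusters of cost at most $(2-\epsilon')c_k^*/\beta$. This holds even if all nonzero distances are 1 or 2.

*Proof:* In the negative case of Theorem 12, Lemma 15 shows that every cluster $C$ costs at least $(1-2\epsilon)|C|^2-\epsilon^2s^2$. By the Cauchy-Schwarz inequality, a partition into at most $\beta k$ clusters costs at least
$$\left(\frac{1-2\epsilon}\beta-\beta\epsilon^2\right)ks^2.$$
For small enough $\epsilon$, comparison with Lemma 14 shows that the algorithm would distinguish the two cases. □

For distances 1 and 2 and $\beta=1$, this is tight. A partition into nearly equal parts minimizes the number of pairs inside clusters, so it is a 2-approximation.

For general metrics we match the bound as $\beta$ grows. We use a configuration linear program, as in [3]. We also use the polynomial time algorithm of Bartal, Charikar, and Raz [4], which finds at most $Ak$ clusters of cost at most $Ac_k^*$, for an absolute integer constant $A$.

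**Theorem 17.** For every sufficiently large constant $\beta$, a randomized polynomial time algorithm partitions any metric instance into at most $\beta k$ clusters of expected cost at most $(2/\beta+O(1/\beta^2))\,c_k^*$.

*Proof:* Put $\hat c(C)=\min_{a\in V}|C|\,\delta(a,C)$. The triangle inequality and averaging over $a\in C$ give
$$\mathrm{cost}(C)\le\hat c(C)\le2\,\mathrm{cost}(C),$$
as in [17]. Minimize $\sum_C\hat c(C)z_C$ over $z\ge0$, subject to $\sum_Cz_C=k$ and $\sum_{C\ni x}z_C=1$ for every $x$. The empty set is allowed. The optimum is at most $2c_k^*$. The dual can be separated by trying each $a$ and each size $|C|$ and sorting the points. So the ellipsoid method finds an optimum solution in polynomial time.

Put $\gamma=\lfloor\beta\rfloor-A$. Draw $\gamma k$ sets independently, with probabilities $z_C/k$. Each covered point independently picks one of the drawn sets that contain it, uniformly at random. Cluster the uncovered points with the algorithm of [4].

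Condition on one draw, and fix two points in the drawn set. The number of other draws containing either given point is distributed as $Z\sim\mathrm{Bin}(\gamma k-1,1/k)$. By the Cauchy-Schwarz inequality, both points pick this draw with probability at most
$$E\frac1{(Z+1)^2}\le E\frac1{(Z+1)(Z+2)}+E\frac3{(Z+1)(Z+2)(Z+3)}\le\frac1{\gamma^2}+\frac3{\gamma^3}.$$
So the covered points have expected cost at most $2(1/\gamma+3/\gamma^2)c_k^*$.

Each point is uncovered with probability at most $e^{-\gamma}$. Restricting an optimum clustering to the uncovered points shows that they add expected cost at most $Ae^{-\gamma}c_k^*$. □

## 7 Separation versus Imbalance

The reduction of Section 3 makes the imbalance larger than the separation. In this section we show that this is necessary, and that two levels nearly attain the boundary.

**Theorem 18.** Fix $\zeta\in(0,1)$. Unless P = NP, no polynomial time algorithm approximates metric Min-Sum $k$-Clustering within $1.46$ on instances with $\sigma\ge\Delta^{1-\zeta}$.

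*Proof:* Take the median instance from the proof of Theorem 9, with $p=1$. Apply the construction with
$$T=2,\qquad q=\frac1{2h},\qquad M=2000,\qquad\Lambda=(2L^3)^{\lceil1/\zeta\rceil}.$$
By Lemma 7, $\Delta\le\Lambda^{1+\zeta}$, so $\sigma\ge\Delta^{1-\zeta}$. By Lemma 5, $c_k^*\le1.5|D|+1/M$.

Given a $1.46$-approximation, Lemma 6 yields $X_1,X_2$. Put $\gamma=|X_1|/h$. Since $\mathrm{conn}(X_2)\ge|D|$, we get
$$1+2u(X_1)+\gamma/2\le2.191.$$
On the other hand, for every $\gamma$,
$$1+2e^{-\gamma}+\gamma/2\ge1.5+\ln2>2.193.$$
So $u(X_1)\le e^{-\gamma}-0.001$, and Lemma 3 applies. □

For the upper bound, assume that $\sqrt\delta$ is a metric. This covers both metrics and squared Euclidean distance. We use repeatedly the inequality
$$\delta(x_0,x_r)\le r\sum_{i=1}^r\delta(x_{i-1},x_i).$$
The algorithm takes a parameter $0<\epsilon\le1/2$. The idea of trimming clusters to their cores comes from [23].

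1. Choose $k$ centers in $V$ that minimize the sum of the distances from the points to their nearest centers, up to a constant factor. Local search does this in polynomial time [15]. Let $P_i$ be the set of points assigned to center $b_i$.

2. Let the *core* $K_i$ consist of the $\lceil(1-\epsilon)|P_i|\rceil$ points of $P_i$ nearest to $b_i$.

3. Add each point $x$ outside the cores to a core that minimizes $\delta(x,K_i)$.

**Theorem 19.** There is an absolute constant $\kappa$ such that, if $\sqrt\delta$ is a metric and $\sigma\ge\kappa\Delta/\epsilon$, the above algorithm returns a $k$-clustering of cost at most $(1+O(\epsilon))c_k^*$.

*Proof:* Let $C_1,\dots,C_k$ be an optimum clustering whose sizes $n_i$ lie in $[m,\Delta m]$. Put
$$\lambda=c_{k-1}^*-c_k^*,\qquad\theta=\Delta c_k^*/\lambda,\qquad\tau=c_k^*/m.$$
Then $\theta\le2\epsilon/\kappa$. All hidden constants below are independent of $\kappa$.

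Merging two clusters shows that $\delta(C_i,C_j)\ge\lambda$ for $i\ne j$. Choose $a_i\in C_i$ minimizing $\delta(a_i,C_i)$. By averaging, $\sum_i\delta(a_i,C_i)\le2\tau$. Hence
$$\lambda\le\delta(C_i,C_j)\le6\Delta c_k^*+3n_in_j\,\delta(a_i,a_j).$$
For large $\kappa$ this gives
$$\delta(a_i,a_j)\ge\frac\lambda{6n_in_j}\ge\frac\tau{6\theta\min\{n_i,n_j\}}.\tag{4}$$

We first show that step 1 nearly finds the clusters. For $x\in C_i$, let $g(x)$ be $\delta(x,a_i)$ plus the distance from $x$ to its center in step 1. Then $\sum_xg(x)=O(\tau)$. Call $x\in C_i$ *good* if $g(x)<\tau/(48\theta n_i)$. All but $O(\theta n_i)$ points of $C_i$ are good.

If $x\in C_i$ and $y\in C_j$ have the same center, then $\delta(a_i,a_j)\le4(g(x)+g(y))$. By (4), good points of different clusters have different centers. As there are only $k$ centers, we can renumber so that $P_i$ contains all the good points of $C_i$.

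The same inequality shows that every $y\in P_i\setminus C_i$ has $g(y)\ge\tau/(48\theta n_i)$. So $P_i$ and $C_i$ differ in $O(\theta n_i)$ points. In particular, $|K_i|\ge\max\{1/3,\,1-O(\epsilon)\}\,n_i$.

Next we show that $K_i\subseteq C_i$. Averaging over $P_i\cap C_i$ gives $\delta(a_i,b_i)=O(\tau/n_i)$. By Markov's inequality in $P_i$, every $x\in K_i$ then satisfies
$$\delta(x,a_i)=O\!\left(\frac\tau{\epsilon n_i}\right).\tag{5}$$
Consequently $\delta(x,C_i)=O(\tau/\epsilon)$. Suppose that $x\in C_j$ with $j\ne i$. Optimality gives $\delta(x,C_j)\le\delta(x,C_i)$, so
$$\lambda\le2n_j\,\delta(x,C_i)+2n_i\,\delta(x,C_j)=O(\theta\lambda/\epsilon).$$
This is impossible for large $\kappa$.

Let $H_i$ be the set of points added to $K_i$ in step 3. A point $x\in C_j\setminus K_j$ pays at most $\delta(x,K_j)$ to the core that it joins. Since $K_j\subseteq C_j$, we obtain
$$\sum_i\big(\mathrm{cost}(K_i)+\delta(H_i,K_i)\big)\le c_k^*.\tag{6}$$
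The only remaining pairs lie inside the sets $H_i$. Routing them through $K_i$ gives
$$\mathrm{cost}(H_i)\le\frac{2|H_i|}{|K_i|}\,\delta(H_i,K_i).$$
By (6), it suffices to prove that $|H_i|=O(\epsilon n_i)$.

At most $O(\epsilon n_i)$ points of $H_i$ belong to $C_i$. Consider $x\in H_i\cap C_j$ with $j\ne i$. By (4) and (5), every point of $K_i$ is at distance at least $\delta(a_i,a_j)/4$ from every point of $K_j$. Thus $\delta(K_i,K_j)=\Omega(\lambda)$. On the other hand,
$$\delta(K_i,K_j)\le2|K_j|\,\delta(x,K_i)+2|K_i|\,\delta(x,K_j)\le4\Delta m\,\delta(x,K_j).$$
So $\delta(x,K_j)=\Omega(c_k^*/(\theta m))$. The quantities $\delta(x,K_j)$ are disjoint parts of the optimum cost. Hence there are only $O(\theta m)=O(\epsilon n_i)$ such points. □
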